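# Testing Juntas: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fischer, Kindler, Ron, Safra and Samorodnitsky proved that $\mathrm{poly}(J)/\epsilon$ queries suffice to test whether a boolean function on a product probability space depends on at most $J$ variables. We give a short proof of this theorem from first principles. A greedy choice shows that a function far from all $J$-juntas depends noticeably on each of $J+1$ disjoint sets of variables, and the birthday bound does the rest. The proof applies to the original non-adaptive, one-sided test, with its original bound of $O(J^4\ln(J+1)/\epsilon)$ queries. It uses no harmonic analysis, concentration inequality or extremal set theory, and has no division into cases.

We also show that the same sets give a short analysis of an adaptive test with $O(J^2/\epsilon)$ queries.

## 1 Introduction

In property testing [RS96, GGR98] one reads a few values of a function in order to tell whether it has a given property or is far from having it. An *$(\epsilon,q)$-test* is a randomized algorithm that makes at most $q$ queries to its input $f$, and

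- accepts with probability at least $2/3$ when $f$ has the property;
- rejects with probability at least $2/3$ when $f$ is $\epsilon$-far from the property.

The test is *one-sided* if it never rejects a function that has the property. It is *non-adaptive* if its queries do not depend on the answers it receives.

### 1.1 Boolean functions and juntas

Let $(\Omega,\mu)=\prod_{i=1}^n(\Omega_i,\mu_i)$ be a product of arbitrary probability spaces, finite or infinite. The input is a measurable function $f:\Omega\to\{-1,1\}$. A test may sample from each $\mu_i$ and may query $f$ at any point. Throughout, $J$ is a positive integer and $0<\epsilon\le 1$.

**Definition 1 (juntas, far functions).** *A function on $\Omega$ is a* $J$-junta *if it is determined by some set of at most $J$ coordinates. We call $f$* $\epsilon$-far *if $\Pr_{x\sim\mu}[f(x)\ne g(x)]\ge\epsilon$ for every boolean $J$-junta $g$.*

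### 1.2 Preview of results

Our purpose is to reprove the main theorem of [FKRSS04].

**Theorem 1 (the main result).** *Over every product probability space, the property of being a $J$-junta has an $(\epsilon,\mathrm{poly}(J)/\epsilon)$-test. Specifically, it has a non-adaptive one-sided test with $O(J^4\ln(J+1)/\epsilon)$ queries.*

The test is the *size test* of [FKRSS04]. It partitions the coordinates at random, and rejects if it sees $f$ depend on more than $J$ of the parts. The difficulty is to show that far functions are rejected.

#### 1.2.1 Earlier proofs

The analysis in [FKRSS04] has two cases. If $f$ depends noticeably on $J+1$ individual coordinates, then the birthday bound puts them in different parts. Otherwise the dependence is spread over many weak coordinates. This second case takes most of the work: a submodularity inequality, an additive lower bound derived from it (the unique-variation), and a Chernoff-type estimate.

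Blais [Bla09] gave an adaptive test with only $O(J/\epsilon+J\log J)$ queries, and analyzed it through the Efron–Stein decomposition. Blais, Weinstein and Yoshida [BWY15, Section 2] then found a combinatorial analysis of that test, presented for the uniform cube. It is the simplest earlier proof we know, and the closest to ours, since it uses only the three properties in Proposition 2.1 below. It too has two cases, and the harder one rests on a theorem of Dinur and Safra [DS05] and Friedgut [Fri08]: for $p<1/(t+1)$, every $t$-intersecting family has $p$-biased measure at most $p^t$. The later distribution-free tests of [CLSSX18, Bsh19] use a junta test for the uniform measure as a subroutine.

#### 1.2.2 The present proof

We show that the birthday argument alone is enough, once it is applied to *sets* of coordinates. Every far function depends noticeably on each of $J+1$ disjoint sets (Lemma 3.1). Each set singles out a part of the random partition, much as one coordinate would. That part is uniformly distributed by symmetry, and the $J+1$ parts are independent because the sets are disjoint. So the harder case of the earlier proofs never arises.

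The same sets also give the following bound. It is not needed for Theorem 1.

**Theorem 2.** *Over every product probability space, the property of being a $J$-junta has an adaptive one-sided test with $O(J^2/\epsilon)$ queries.*

This is asymptotically fewer queries than any junta test of [FKRSS04] makes, but more than in [Bla09, BWY15]. Our contribution is the analysis, and we claim no new test or query bound.

### 1.3 Organization of the paper

Section 2 defines the variation and proves the three standard facts we need about it. Section 3 proves Theorem 1, and Section 4 proves Theorem 2. Section 5 contains some remarks and a question.

## 2 Preliminaries

Let $x,y$ be independent samples from $\mu$. For $S\subseteq[n]$, write $x^S$ for the point that agrees with $y$ on $S$ and with $x$ elsewhere.

**Definition 2 (variation).** *The* variation *of $f$ on $S$ is $v(S)=\Pr[f(x)\ne f(x^S)]$.*

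This is half the quantity of the same name in [FKRSS04], and is also known as the influence of $S$. Note that $v(\emptyset)=0$. The following facts go back to [FKRSS04]. The averaging proof of the third appears, for example, in [Zha19].

**Proposition 2.1.** *Let $A,B,T\subseteq[n]$.*

1. *(Monotonicity.) If $A\subseteq B$, then $v(A)\le v(B)$.*
2. *(Sub-additivity.) $v(A\cup B)\le v(A)+v(B)$.*
3. *(Distance.) If $f$ is $\epsilon$-far and $|T|\le J$, then $v([n]\setminus T)\ge\epsilon$.*

*Proof.* (1) Let $\mathbb E_Sf$ be the average of $f$ over the coordinates in $S$. Given the coordinates of $x$ outside $S$, the values $f(x)$ and $f(x^S)$ are independent, each with mean $\mathbb E_Sf$. Hence
$$1-2v(S)=\mathbb E[f(x)f(x^S)]=\mathbb E\big[(\mathbb E_Sf)^2\big].$$
Now $\mathbb E_Bf=\mathbb E_{B\setminus A}\mathbb E_Af$, and averaging does not increase the mean square.

(2) By (1) we may take $A$ and $B$ to be disjoint. If $f(x)\ne f(x^{A\cup B})$, then $f(x)\ne f(x^A)$ or $f(x^A)\ne f(x^{A\cup B})$. These events have probabilities $v(A)$ and $v(B)$, because $(x^A,x^{A\cup B})$ is distributed as $(x,x^B)$.

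(3) For each fixed $y$, the function $x\mapsto f(x^{[n]\setminus T})$ is a $J$-junta, so it differs from $f$ with probability at least $\epsilon$. Average over $y$. ∎

## 3 The size test

We first recall the test of [FKRSS04].

**The independence test.** Given a set $S$, draw fresh $x,y$ and query $f(x)$ and $f(x^S)$. Report a dependence if the two values differ. This happens with probability $v(S)$.

**The size test.** Give each coordinate an independent, uniformly random label from $[r]$, and let $I_a$ be the set of coordinates with label $a$. For every $a\in[r]$, run the independence test $h$ times on $I_a$, and *mark* $a$ if some run reports a dependence. Reject if more than $J$ labels are marked, and accept otherwise.

**The parameters of the test.** Set
$$\delta=\frac{\epsilon}{J+1},\qquad r=3J(J+1),\qquad m=\left\lceil\frac{\ln(6(J+1))}{\delta}\right\rceil,\qquad h=(J+1)m .$$
The proof also works for any larger $r$ and $h$, such as those of [FKRSS04], since extra runs can be ignored.

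**Properties of the test.** The test is non-adaptive and makes $2rh=O(J^4\ln(J+1)/\epsilon)$ queries. If $f$ is determined by at most $J$ coordinates, then only their labels can be marked, so $f$ is always accepted.

### 3.1 Soundness of the size test

It remains to show that an $\epsilon$-far function is rejected with probability at least $2/3$.

**Lemma 3.1 (disjoint sets).** *If $f$ is $\epsilon$-far, then there are pairwise disjoint sets $B_1,\dots,B_{J+1}\subseteq[n]$ with $v(B_i)\ge\delta$ for every $i$.*

*Proof.* Choose the sets in turn, each time taking an inclusion-minimal set of unused coordinates whose variation is at least $\delta$. Suppose that $B_1,\dots,B_k$ have been chosen, where $0\le k\le J$, and let $R$ be the set of coordinates still unused. Each $B_i$ is non-empty, so pick $t_i\in B_i$. By minimality, $v(B_i\setminus\{t_i\})<\delta$. Proposition 2.1 gives
$$(J+1)\delta=\epsilon\le v\big([n]\setminus\{t_1,\dots,t_k\}\big)\le v(R)+\sum_{i=1}^k v(B_i\setminus\{t_i\})\le v(R)+J\delta .$$
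Thus $v(R)\ge\delta$, and $B_{k+1}$ can be chosen. ∎

The sets $B_i$ are fixed before the partition is drawn. They are used only in the analysis.

**Idea of the proof.** By sub-additivity, each $B_i$ has a label $a_i$ with $v(I_{a_i}\cap B_i)\ge\delta/r$. If each $a_i$ is chosen at random among such labels, then the $a_i$ are independent and uniform, and so are probably distinct. This gives $J+1$ parts of variation at least $\delta/r$, which already suffices for a $\mathrm{poly}(J)/\epsilon$ bound. Below we save a factor of $J$ by letting the runs of the test choose $a_i$.

**Proof of Theorem 1.** Let $f$ be $\epsilon$-far, and fix sets $B_1,\dots,B_{J+1}$ as in Lemma 3.1.

Divide the $h$ runs for each label $a$ into $J+1$ batches of $m$ runs. Consider the modified experiment in which batch $i$ is run on $I_a\cap B_i$ in place of $I_a$. Given the partition, the labels are marked independently in both experiments, and by monotonicity the modification makes no label more likely to be marked. It therefore suffices to show that the modified experiment marks $J+1$ labels with probability at least $2/3$.

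Let $M_i$ be the set of labels whose $i$'th batch reports a dependence. Given any partition, sub-additivity shows that $M_i$ is empty with probability
$$\prod_{a=1}^r\big(1-v(I_a\cap B_i)\big)^m\le\exp\Big(-m\sum_{a=1}^r v(I_a\cap B_i)\Big)\le e^{-m\delta}\le\frac1{6(J+1)} .$$
So the probability that some $M_i$ is empty is at most $1/6$.

Choose $a_i$ uniformly from $M_i$, or from $[r]$ if $M_i$ is empty. Consider these labels over all the randomness, including the partition. Each $a_i$ is uniform in $[r]$, because the experiment treats all labels alike. Moreover, $a_i$ is determined by the labels of the coordinates in $B_i$, the samples drawn in the $i$'th batches, and its own final choice. As the $B_i$ are disjoint, $a_1,\dots,a_{J+1}$ are independent. The probability that two of them coincide is thus at most
$$\binom{J+1}{2}\cdot\frac1r=\frac16 .$$

Hence with probability at least $2/3$, the labels $a_1,\dots,a_{J+1}$ are distinct and all marked. ∎

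## 4 Improving the query complexity

In this section we prove Theorem 2. The test is that of Blais [Bla09], with different parameters. Keep $\delta=\epsilon/(J+1)$, and now set $r=3J^3(J+1)$. For $M\subseteq[r]$ write $I_M=\bigcup_{a\in M}I_a$.

**The adaptive test.** Draw the partition $I_1,\dots,I_r$ as before, and start with $M=\emptyset$. Repeat the following round $N=\lceil 12(J+1)/\delta\rceil$ times, and accept if no round rejects.

- Put $S=[n]\setminus I_M$. Draw fresh $x,y$, and query $f(x)$ and $f(x^S)$.
- If the values differ, consider the points $z_a=x^{S\cap(I_1\cup\dots\cup I_a)}$, which lead from $z_0=x$ to $z_r=x^S$. Find by binary search a label $a$ with $f(z_{a-1})\ne f(z_a)$, and add it to $M$.
- If $|M|>J$, stop and reject.

**Properties of the test.** The label found by a search is always new, since $z_{a-1}=z_a$ for $a\in M$. So the test makes at most $2N+(J+1)\lceil\log_2r\rceil=O(J^2/\epsilon)$ queries. A label $a$ enters $M$ only if $f$ depends on $I_a$, so a $J$-junta is always accepted.

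Soundness follows from the next lemma. Its proof borrows from [BWY15] the observation that sets whose complements have small variation must intersect. We apply it inside each $B_i$, and need no bound on the measure of an intersecting family.

**Lemma 4.1.** *Let $f$ be $\epsilon$-far. With probability at least $5/6$ over the partition, every $M\subseteq[r]$ with $|M|\le J$ satisfies $v([n]\setminus I_M)\ge\delta/2$.*

*Proof.* Fix the sets of Lemma 3.1. Say that $K\subseteq[r]$ *covers* $B_i$ if $|K|\le J$ and $v(B_i\setminus I_K)<\delta/2$. Disjoint sets $K,K'$ cannot both cover $B_i$, for then $B_i=(B_i\setminus I_K)\cup(B_i\setminus I_{K'})$ would have variation less than $\delta$.

Let $K_i$ be a uniformly random cover of $B_i$, or the empty set if there is no cover. The $K_i$ are independent, because the $B_i$ are disjoint. By symmetry, each label lies in $K_i$ with probability at most $J/r$. So two of the $K_i$ meet with probability at most
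$$\binom{J+1}2\cdot r\cdot\Big(\frac Jr\Big)^2=\frac16 .$$

Suppose that the $K_i$ are pairwise disjoint, and let $|M|\le J$. Then $M$ is disjoint from some $K_i$. Either $B_i$ has no cover, or it has a cover disjoint from $M$, so $M$ does not cover $B_i$. Therefore $v([n]\setminus I_M)\ge v(B_i\setminus I_M)\ge\delta/2$. ∎

**Proof of Theorem 2.** Let $f$ be $\epsilon$-far, and fix a partition satisfying the conclusion of Lemma 4.1. Until the test rejects, each round enlarges $M$ with conditional probability at least $\delta/2$. With no limit on the number of rounds, the test would thus reject after at most $2(J+1)/\delta$ rounds in expectation. By Markov's inequality it rejects within $N$ rounds with probability at least $5/6$. Overall it rejects with probability at least $(5/6)^2>2/3$. ∎

## 5 Open problems and remarks

**Other ranges.** We used the range $\{-1,1\}$ only to prove monotonicity. For any countable range the same argument applies to the identity $1-v(S)=\sum_b\mathbb E[(\mathbb E_S\mathbf 1_{f=b})^2]$, so both theorems hold there as well.

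**The greedy step.** Handing out minimal sets of a prescribed value, one after another, is an old device in fair division. It goes back to the Banach–Knaster procedure described in [Ste48]. What makes it work in Lemma 3.1 is that a far function lets us discard one coordinate from each of $J$ sets.

**The remaining factor of $J$.** The value of $\delta$ in Lemma 3.1 cannot in general be improved by more than a constant factor. Let $f$ be the parity of $n$ independent bits, each equal to $1$ with probability $1/n$. The parity of any $n-J$ of the bits is odd with probability tending to $(1-e^{-2})/2$ as $n$ grows, so $f$ is $\frac13$-far for large $n$. On the other hand $v(S)\le 2|S|/n$, so among any $J+1$ disjoint sets one has variation at most $2/(J+1)$.

In Lemma 4.1, by contrast, a bound of $\Omega(\epsilon)$ is known for suitable $r$ [Bla09, BWY15], and it yields a test with $O(J/\epsilon+J\log J)$ queries. It would be interesting to obtain that bound too from symmetry and the birthday bound alone.
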